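# Pairs of graphs compatible with faithfulness: an exact criterion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Résumé :** On considère des vecteurs aléatoires à $n\ge3$ composantes, prenant un nombre fini de valeurs et vérifiant les deux propriétés de Markov globales. Malouche et Rajaratnam ont donné des conditions nécessaires sur les graphes de concentration et de covariance d'une loi fidèle à l'un d'eux, ou aux deux, pour les ensembles séparateurs non vides. Nous les remplaçons par des conditions nécessaires et suffisantes, valables pour des graphes quelconques. Nous ne demandons ensuite la fidélité que pour des ensembles de taille $a$ dans un graphe et de taille $b$ dans l'autre. Lorsque $a+b<n/2$, nous déterminons les paires de graphes des lois strictement positives ayant cette propriété. Ce seuil est optimal dès que $a,b\ge1$.

**Abstract :** We consider finite-valued random vectors with $n\ge3$ coordinates that satisfy both global Markov properties. Malouche and Rajaratnam gave necessary conditions on the concentration and covariance graphs of a distribution that is faithful to one of them, or to both, for all non-empty separating sets. We replace these by necessary and sufficient conditions, valid for arbitrary graphs. If faithfulness holds for one connected graph, the non-edges of the other must form a matching that avoids two configurations, and nothing more is required. We then ask for faithfulness only for sets of one size $a$ in the concentration graph and one size $b$ in the covariance graph. For $a+b<n/2$ we determine the pairs of graphs of strictly positive distributions with this property. The threshold is sharp: our criterion is not sufficient for any $a,b\ge1$ with $a+b\ge n/2$.

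**Key Words :** Graphical models, faithfulness, bi-faithfulness, concentration graphs, covariance graphs, strictly positive distributions

When variables far outnumber observations, as in gene expression studies, a concentration graph is often estimated from tests that condition on very few variables (Wille and Bühlmann (2006), Castelo and Roverato (2006)). Such procedures rest on some form of *faithfulness*: independences found in the distribution should be visible in the graph. We ask exactly what assumptions of this kind impose on the graphs.

Throughout, $V$ has $n\ge3$ elements and $\mathbf X_V$ is a finite-valued random vector with distribution $P$. We call $P$ *strictly positive* if it charges every point of the product of the state spaces. We write $(uv|K)$ for $X_u\perp\!\!\!\perp X_v\mid\mathbf X_K$. A set of vertices is called connected or disconnected according to the subgraph it induces. A *separator* of a connected component $U$ is a set $S\subseteq U$ such that $U\setminus S$ has at least two components.

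The *covariance graph* of $P$ joins $u$ and $v$ unless $(uv|\emptyset)$ holds. The distribution is *$g_0$-Markov* for a graph $G_0$ if $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_{V\setminus(A\cup B\cup S)}$ whenever $S$ separates $A$ and $B$ in $G_0$ (Kauermann (1996)). Equivalently, any two disjoint sets with no edge of $G_0$ between them are independent.

The *concentration graph* of $P$ joins $u$ and $v$ unless $(uv|V\setminus\{u,v\})$ holds. The distribution is *$g$-Markov* for a graph $G$ if $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S$ whenever $S$ separates $A$ and $B$ in $G$. A strictly positive distribution is $g$-Markov if and only if it is a product of functions indexed by cliques of $G$ (Lauritzen (1996), Chapter 3).

We say that $P$ is *Markov for* $(G,G_0)$ if both properties hold. We say that $P$ *has graphs* $(G,G_0)$ if, in addition, $G$ and $G_0$ are its concentration and covariance graphs. A statement $(uv|K)$ is *read from $G$* if $K$ separates $u$ and $v$ in $G$. It is *read from $G_0$* if $V\setminus(K\cup\{u,v\})$ separates them in $G_0$.

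Let $P$ have graphs $(G,G_0)$, and let $0\le a,b\le n-2$. We call $P$ *concentration faithful at order $a$* if

$$(uv|K)\ \text{ and }\ |K|=a\ \Longrightarrow\ (uv|K)\text{ is read from }G,$$

and *covariance faithful at order $b$* if

$$(uv|K)\ \text{ and }\ |K|=n-2-b\ \Longrightarrow\ (uv|K)\text{ is read from }G_0.$$

In both cases the order is the size of the separating set. The *$g$-faithfulness* and *$g_0$-faithfulness* of Malouche and Rajaratnam [7] are these two properties at all orders $\ge1$, and *bi-faithfulness* is their conjunction. Their definitions use sets $A,B$, which reduce to single vertices by decomposition and weak union.

Theorem 1 of [7] states that either assumption gives the two graphs the same components, and an inclusion between edge sets under a further condition on separators. Theorem 2 of [7] states that, under bi-faithfulness, each component $U$ is complete or has only separators of size $|U|-2$. Neither result says which pairs actually occur.

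For a single graph the existence question is settled. Every graph has a distribution faithful to it at all orders, under either reading (Geiger and Pearl (1993), Lněnička and Matúš (2007)), and Sadeghi (2017) characterizes such distributions. The duality between the two readings goes back to Matúš (1992) and is developed by Malouche *et al.* (2013). For pairs, the closest work is Boege *et al.* (2023), on Gaussian distributions that are Markov for two graphs. They show by examples that the statements read from a pair need not be those of any distribution. They also prove that these Gaussian distributions split over the components of $G\cap G_0$. Complete lists of independence structures are known for four discrete variables (Matúš (1999)) and four binary variables (Šimeček (2026)).

Our first result makes Theorem 1 of [7] exact, for every $n\ge3$ and with no assumption on the graphs. It also shows that the two faithfulness assumptions allow the same pairs, up to exchanging the graphs.

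**Theorem 1.** *Let $G$ and $H$ be graphs on $V$, and let $M$ be the set of non-edges of $H$. The following are equivalent.*

i. *Some $g$-faithful distribution has graphs $(G,H)$.*

ii. *Some $g_0$-faithful distribution has graphs $(H,G)$.*

iii. *Either $G$ is disconnected and $H$ is obtained by completing each component of $G$, or $G$ is connected and*

- (M1) *$M$ is a matching;*
- (M2) *no pair of $M$ contains a cut vertex of $G$;*
- (M3) *no two pairs of $M$ can be labelled $\{u,v\}$, $\{u',v'\}$ so that, in $G$, $\{u,u'\}$ separates $v$ from $v'$ and $\{v,v'\}$ separates $u$ from $u'$.*

For example, if $G$ is a cycle, the possible sets $M$ are the matchings whose pairs, drawn as chords, cross one another pairwise.

Our second result weakens the hypothesis of Theorem 2 of [7] to one order for each graph. It also gives a strictly positive converse in the largest possible range. Call $(G,G_0)$ *$(a,b)$-admissible* if

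- the two graphs have the same components;
- every separator of a component of $G_0$ has at least $n-1-a$ vertices;
- every separator of a component of $G$ has at least $n-1-b$ vertices.

**Theorem 2.** *Let $0\le a,b\le n-2$.*

i. *If $P$ has graphs $(G,G_0)$, is concentration faithful at order $a$ and is covariance faithful at order $b$, then $(G,G_0)$ is $(a,b)$-admissible.*

ii. *If $a+b<n/2$ and $(G,G_0)$ is $(a,b)$-admissible, then some strictly positive distribution has graphs $(G,G_0)$, is concentration faithful at all orders $\ge a$ and is covariance faithful at all orders $\ge b$.*

iii. *If $a,b\ge1$ and $a+b\ge n/2$, there is an $(a,b)$-admissible pair $(G,G_0)$ such that no strictly positive distribution has graphs $(G,G_0)$.*

In particular, we obtain the full list of bi-faithful pairs.

**Corollary.** *Some bi-faithful distribution has graphs $(G,G_0)$ if and only if one of the following holds.*

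i. *$G=G_0$ is a disjoint union of at least two complete graphs.*

ii. *The non-edges of $G$ form a matching, and so do those of $G_0$. If $n\le4$, these are not two distinct matchings both of size $\lfloor n/2\rfloor$.*

*For $n\ge5$ the distribution can be chosen strictly positive.*

The distributions we construct have large finite state spaces. We do not claim Gaussian or binary realizations.

We turn to the proofs. Say that $P$ *represents* $(G,G_0)$ if it is Markov for this pair and every valid statement $(uv|K)$ is read from $G$ or from $G_0$.

**Lemma 1.** *Let $0\le a\le n-2$.*

i. *If $P$ has graphs $(G,G_0)$, these graphs have the same components. If $P$ is also concentration faithful at order $a$, every separator of a component of $G_0$ has at least $n-1-a$ vertices.*

ii. *If $G$ and $G_0$ have the same components and $P$ represents $(G,G_0)$, then $P$ has graphs $(G,G_0)$. If the bound in i also holds, $P$ is concentration faithful at all orders $\ge a$.*

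*The same is true of covariance faithfulness and the separators of $G$.*

*Proof.* i. If $U$ is a component of either graph, then $\mathbf X_U\perp\!\!\!\perp\mathbf X_{V\setminus U}$. So no edge of the other graph leaves $U$.

Suppose that $S$ is a separator of the component $U$ of $G_0$, with $|S|\le n-2-a$. Split $U\setminus S$ into non-empty sets $T_1,T_2$ with no edge of $G_0$ between them. Take a shortest path of $G$ from $T_1$ to $T_2$, with ends $u,v$. Its inner vertices lie in $S$. Choose $K\subseteq V\setminus(S\cup\{u,v\})$ with $|K|=a$. Then $(uv|K)$ is read from $G_0$, so it holds. But $K$ misses the path, which contradicts faithfulness.

ii. As the components agree, $(uv|\emptyset)$ is read from one of the graphs exactly when $uv$ is not an edge of $G_0$. The same applies to $(uv|V\setminus\{u,v\})$ and $G$. Now let $(uv|K)$ be read from $G_0$, with $|K|\ge a$. The separating set has at most $n-2-a$ vertices, so $u$ and $v$ lie in different components. Hence the statement is also read from $G$.

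For the last assertion, exchange the graphs and replace each $K$ by $V\setminus(K\cup\{u,v\})$. ∎

The next lemma is the combinatorial core of Theorem 1.

**Lemma 2.** *Let $G$ be connected, let $M$ satisfy (M1)–(M3), and let $W$ be the set of vertices covered by $M$. There are positive integers $\beta_C$, indexed by the non-empty connected sets $C$ of $G$, and integers $t_x$, $x\in W$, such that for distinct $x,y\in W$*

$$\sum_{C\supseteq\{x,y\}}\beta_C-t_x-t_y\quad\begin{cases}=0&\text{if }xy\in M,\\>0&\text{otherwise.}\end{cases}\tag{1}$$

*Proof.* It suffices to find a real solution with $\beta\ge0$. We can then move $\beta$ to a nearby positive rational point. Since $M$ is a matching, a nearby rational $t$ restores the equations, and we clear denominators.

Suppose there is no such solution. We use Motzkin's transposition theorem (see Schrijver (1986)). If a homogeneous linear system is unsolvable, some combination of its forms vanishes identically, with non-negative coefficients on the inequalities and a positive coefficient on some strict inequality. Here this gives numbers $\nu(xy)$ on the pairs in $W$, non-negative and not all zero outside $M$, with

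$$\sum_{y\in W\setminus\{x\}}\nu(xy)=0\quad(x\in W),\qquad \nu(C):=\sum_{\{x,y\}\subseteq C\cap W}\nu(xy)\le0\quad(C\text{ connected}).\tag{2}$$

Call $xy\notin M$ a *link* if $\nu(xy)>0$. For $uv\in M$, the links at $u$ have total weight $-\nu(uv)$, and so do the links at $v$. Hence the set $W'$ of ends of links is a union of at least two pairs of $M$, and $\nu$ vanishes on pairs not contained in $W'$.

*Step 1: reduction.* Form a graph on $W'$ by joining two vertices when $G$ has a path between them with no inner vertex in $W'$. Separation among subsets of $W'$ is the same in this graph as in $G$. Each of its connected sets has the form $C\cap W'$ with $C$ connected in $G$. So (M1)–(M3) and (2) persist, and we may assume $V=W'$. Now $G$ has at least four vertices, it has no cut vertex, and every vertex lies on a link.

For a link $xy$, the equations in (2) give $\nu(V\setminus\{x,y\})=\nu(xy)>0$. Thus every link is a separator.

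*Step 2: a path of vertices of degree two.* Choose a maximal proper subset $D\subset V$ that has at least two vertices and induces a connected graph without a cut vertex. One exists, since an edge qualifies. An *ear* is a path with distinct ends in $D$ and a non-empty interior outside $D$. Ears exist because each component of $V\setminus D$ has at least two neighbours in $D$. Adding an ear to $D$ creates no cut vertex, so by maximality every ear contains all of $V\setminus D$.

Fix an ear $L=(p,z_1,\dots,z_k,q)$. We have $k\ge2$, for otherwise $z_1$ would lie in no separator of size two. Any further edge at a vertex $z_i$ would then give a shorter ear. So every $z_i$ has degree two in $G$.

If $z'\in D\setminus\{p,q\}$, then $D\setminus\{z'\}$ is connected and contains $p$ and $q$, so $\{z_i,z'\}$ is not a separator. Therefore every link at an inner vertex of $L$ has both ends on $L$.

*Step 3: counting.* Order $L$ from $p$ to $q$. By (2), the subpath between the ends of a link on $L$ contains a pair of $M$. We say that the link *spans* this pair. As $z_1$ lies on a link, $L$ contains a pair of $M$.

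For vertices $c_1<c_2<c_3<c_4$ of $L$, the set $\{c_1,c_3\}$ separates $c_2$ from $c_4$, and $\{c_2,c_4\}$ separates $c_1$ from $c_3$. By (M3), any two pairs of $M$ on $L$ must therefore interleave. So these pairs can be written $u_1v_1,\dots,u_rv_r$, with

$$u_1<\dots<u_r<v_1<\dots<v_r .$$

Each link on $L$ spans one of them, so its left end is $\le u_r$ and its right end is $\ge v_1$.

One of $u_r,v_1$ is an inner vertex. Otherwise the only pair would be $pq$, which a link at $z_1$ cannot span. Reversing $L$ if necessary, assume that $u_r$ is inner. A link at $u_r$ can span only $u_rv_r$ and differs from that pair, so it is $u_rz'$ with $z'>v_r$.

It follows that $v_1,\dots,v_r$ are all inner vertices. Their links lie on $L$, and no link joins two of them. These links have total weight $-\sum_i\nu(u_iv_i)$ and do not include $u_rz'$. Hence $\nu(L)\ge\nu(u_rz')>0$, contrary to (2). ∎

**Proof of Theorem 1.** *Necessity.* Assume i. By Lemma 1 the graphs have the same components, and every separator of a component of $H$ has at least $n-2$ vertices. If $G$ is disconnected, no component is large enough to have such a separator, so the components of $H$ are complete. If $G$ is connected, every set of three vertices is connected in $H$, which is (M1).

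Let $h(S)$ be the entropy of $\mathbf X_S$. Writing unions as juxtaposition, put

$$I(A;B|S)=h(AS)+h(BS)-h(ABS)-h(S).$$

This is non-negative and vanishes exactly when $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S$. Expanding both sides shows that

$$I(v;u)+I(v;w|u)=I(v;w)+I(v;u|w),\tag{3}$$

$$\begin{aligned}&I(u;v)+I(u';v')+I(u;u'|vv')+I(v;v'|uu')\\&\qquad=I(u;u')+I(v;v')+I(u;v|u'v')+I(u';v'|uv).\end{aligned}\tag{4}$$

Identity (4) underlies one of the known inference rules for four variables (Studený (1994)).

Suppose $uv\in M$ and $u$ is a cut vertex. Choose $w$ separated from $v$ by $u$. The left side of (3) vanishes, so $vw\in M$, contrary to (M1). If (M3) fails, the left side of (4) vanishes, so $uu'\in M$, again contrary to (M1). This proves iii.

Under ii, use the dual form of Lemma 1 and replace $h$ by $h^*(S)=h(V\setminus S)-h(V)$. This replaces $I(A;B|S)$ by $I^*(A;B|S)=I(A;B|V\setminus ABS)$. The function $I^*$ is non-negative, satisfies (3) and (4), and vanishes when $S$ separates $A$ and $B$ in $G$. Also $I^*(u;v)=0$ exactly when $uv\in M$. The same argument gives iii.

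*Sufficiency.* Assume iii. We construct a uniform distribution on a linear space that represents $(G,H)$.

If $G$ is disconnected, take independent fair bits $Y_C$, one for each non-empty connected set $C$ of $G$, and let $X_v=(Y_C)_{C\ni v}$. Then $I(A;B|S)$ counts the connected sets that avoid $S$ and meet both $A$ and $B$. It vanishes exactly when $S$ separates $A$ and $B$ in $G$. Since the components of $H$ are complete, this distribution represents $(G,H)$.

Now let $G$ be connected, and take $\beta$ and $t$ from Lemma 2. Put

$$d(S)=\sum_{C\cap S\ne\emptyset}\beta_C,\qquad \ell_v=N+d(v)-t_v\quad(v\in W),$$

where the positive integer $N$ is so large that $d(V)<\ell_v<2N$ for all $v\in W$. By (1), for distinct $x,y\in W$,

$$\ell_x+\ell_y\ge2N+d(xy),\quad\text{with equality exactly when }xy\in M.\tag{5}$$

Let $\mathbb F$ be a finite field, and take independent uniform vectors $Y_0\in\mathbb F^{2N}$ and $Y_C\in\mathbb F^{\beta_C}$. The coordinates *visible* at $v$ are those of $Y_0$ and those of the $Y_C$ with $v\in C$. For $v\notin W$, let $X_v$ consist of all coordinates visible at $v$. For $v\in W$, let $X_v$ consist of $\ell_v$ linear forms in them. We choose these forms so that

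$$\text{for all }x\ne y,\ \ (X_x,X_y)\text{ determines every coordinate visible at }x\text{ or }y.\tag{6}$$

To see that this is possible, consider one pair $x,y$. Give each of the two vertices the coordinates that it sees and the other does not. There are at most $d(V)$ of these. If $x,y\in W$, then (5) leaves room to divide the common coordinates between them. Otherwise one of them already holds all the common coordinates.

Thus, for each pair, some minor whose non-vanishing implies (6) is a non-zero polynomial in the coefficients of the forms. The degree of the product of these polynomials is bounded independently of $\mathbb F$. If $\mathbb F$ is large enough, the product is non-zero at some point, which gives (6).

Measure entropy in units of $\log|\mathbb F|$, so that $h(S)$ is the rank of the forms making up $\mathbf X_S$. By (6),

$$h(S)=2N+d(S)\quad\text{if }|S|\ge2\text{ or }S=\{v\}\text{ with }v\notin W.$$

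For $xy\in M$ this gives $h(xy)=\ell_x+\ell_y$, and hence $h(v)=\ell_v$ for all $v\in W$. There are three kinds of conditioning set.

- Let $|S|\ge2$, or $S=\{v\}$ with $v\notin W$. Then $I(A;B|S)$ is the sum of $\beta_C$ over the connected sets $C$ that avoid $S$ and meet both $A$ and $B$. It vanishes exactly when $S$ separates $A$ and $B$ in $G$.

- Let $S=\{v\}$ with $v\in W$. By (M2), $S$ separates nothing in $G$. The same computation gives $I(A;B|v)\ge2N+d(v)-\ell_v>0$.

- Let $S=\emptyset$, which separates nothing in $G$. For $x,y\in W$, (5) shows that $I(x;y)=0$ exactly when $xy\in M$. If $x\notin W$, then $X_x$ determines $Y_0$. Every $X_y$ determines a non-zero linear form in $Y_0$ alone, because $\ell_y>d(V)$ when $y\in W$. So $I(x;y)>0$.

The only disconnected sets of $H$ are the pairs of $M$. Hence the distribution represents $(G,H)$. In both the connected and the disconnected case, Lemma 1 now gives i.

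Finally, $\mathbf X_V$ is uniform on a linear subspace of a product $\prod_v\mathbb F^{m_v}$. The uniform distribution on the orthogonal complement of this subspace has entropy function $\sum_{v\in S}m_v+h(V\setminus S)-h(V)$. Its conditional mutual information is therefore $I^*$. It represents $(H,G)$, and Lemma 1 gives ii. ∎

Strict positivity brings a further restriction. The next lemma is the discrete counterpart of the Gaussian decomposition theorem of Boege *et al.* (2023, Theorem 3.23). Its proof adapts the usual uniqueness argument for log-linear models with given marginals.

**Lemma 3.** *Let $P$ be strictly positive and Markov for $(G,G_0)$. If $V$ is partitioned into $V_1,V_2$ and no edge common to $G$ and $G_0$ joins the two parts, then $\mathbf X_{V_1}\perp\!\!\!\perp\mathbf X_{V_2}$.*

*Proof.* Let $p$ be the probability function, let $p_1,p_2$ be its marginals on $V_1,V_2$, and put $q=p_1p_2$. Write $\log p=\sum_c\varphi_c(x_c)$ over the cliques $c$ of $G$. No edge of $G_0$ joins $c\cap V_1$ to $c\cap V_2$, so $\mathbf X_c$ has the same law under $p$ and $q$. Each term of

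$$\log p-\log q=\sum_c\varphi_c-\log p_1-\log p_2$$

therefore has the same mean under $p$ and $q$. Thus $\sum_x(p-q)(\log p-\log q)=0$. Every summand is non-negative and vanishes only where $p=q$. ∎

**Proof of Theorem 2.** Part i is contained in Lemma 1.

*Part ii.* By Lemma 1 it suffices to represent $(G,G_0)$ by a strictly positive distribution. Fix a statement $(uv|K)$ that is read from neither graph. We construct a strictly positive distribution, Markov for $(G,G_0)$, in which it fails. Taking these vectors independently, one for each such statement, and concatenating them vertex by vertex then gives a representation, because conditional mutual informations add. This is the product construction of Geiger and Pearl (1993).

*Step 1: reduction to connected graphs.* The vertices $u,v$ lie in one component $U$. We may work on $U$, with $K\cap U$ in place of $K$, and put independent fair bits elsewhere. Let $r=n-|U|$, $a'=\max(0,a-r)$ and $b'=\max(0,b-r)$. Then $2(a'+b')<|U|$, since either $a'+b'=0$ or $a'+b'\le a+b-r$.

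Replace $V,a,b$ by $U,a',b'$. Both graphs are now connected, $n\ge2a+2b+1$, and admissibility gives

$$|T|\le a+1\ \text{ if }T\text{ is disconnected in }G_0,\qquad|T|\le b+1\ \text{ if }T\text{ is disconnected in }G.\tag{7}$$

A vertex has at most $a$ non-neighbours in $G_0$ and at most $b$ in $G$. So $G\cap G_0$ has minimum degree at least $(n-1)/2$, and any two vertices not adjacent in it have a common neighbour in it.

For an edge $e=xy$ of $G$, put $c(e)=\{x,y\}$ if $e$ is also an edge of $G_0$. Otherwise put $c(e)=\{x,y,z\}$, where $z$ is such a common neighbour. In both cases $c(e)$ is a clique of $G$ and is connected in $G_0$.

*Step 2: an auxiliary graph.* The vertices $u,v$ lie in one component $C$ of the subgraph of $G_0$ induced on $K\cup\{u,v\}$. Let $O$ be the set of vertices outside $C$ with no $G_0$-neighbour in $C$. Note that $K\subseteq C\cup O$. If $O\ne\emptyset$, then (7) gives $|C|+|O|\le a+1$, so $|O|\le a-1$ and $|K|\le a-1$.

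Let $G'=(V,E')$ be $G$ with the edges inside $O$ deleted. We claim that

$$\text{if }a\ge1\text{ and }|Z|\le a+1,\text{ then }V\setminus Z\text{ is connected in }G'.\tag{8}$$

Every set of at least $2b+1$ vertices is connected in $G$. This follows from (7) if $b\ge1$, and $G$ is complete if $b=0$. The set $R=V\setminus(O\cup Z)$ has at least $n-2a\ge2b+1$ vertices. So $R$ and each $R\cup\{o\}$, $o\in O\setminus Z$, are connected in $G$. None of these sets contains a deleted edge, which proves (8).

In particular, $G'$ is connected and has a path from $u$ to $v$ avoiding $K$. This follows from (8) if $O\ne\emptyset$, and from $G'=G$ otherwise.

*Step 3: the distribution.* Let $E_x=\{e\in E':x\in c(e)\}$, which is non-empty. The variable $X_x$ is a vector of signs $(\sigma_{x,e})_{e\in E_x}$. For $x\in C$ its state space consists of all sign vectors. For $x\notin C$ it consists of those with product $+1$. On the product of these spaces set

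$$p\ \propto\ \prod_{e\in E'}\bigl(1+\tfrac12\chi_e\bigr),\qquad\chi_e=\prod_{x\in c(e)}\sigma_{x,e}.$$

This distribution is strictly positive. It factorizes over cliques of $G$, so it is $g$-Markov.

We compute its marginals as in the high-temperature expansion of the Ising model. For $J\subseteq E'$ put $\chi_J=\prod_{e\in J}\chi_e$, so that $p\propto\sum_J2^{-|J|}\chi_J$. The factor of $\chi_J$ at $x$ is $\prod_{e\in J\cap E_x}\sigma_{x,e}$, a character of the group of states of $x$. It is trivial exactly when $J\cap E_x=\emptyset$, or when $x\notin C$ and $E_x\subseteq J$. Let $\operatorname{supp}J$ be the set of vertices at which it is non-trivial. Summing over the variables outside a set $T$ leaves exactly the terms with $\operatorname{supp}J\subseteq T$.

Consider the equivalence relation on $E'$ generated by putting all of $E_x$ in one class for each $x\notin T$. Call a class a *$T$-piece* if it meets no $E_x$ with $x\in C\setminus T$. Then $\operatorname{supp}J\subseteq T$ if and only if $J$ is a union of $T$-pieces. Hence the marginal on $T$ is

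$$p_T\ \propto\ \prod_{\pi\text{ a }T\text{-piece}}\bigl(1+2^{-|\pi|}\chi_\pi\bigr).\tag{9}$$

*Step 4: the $g_0$-Markov property.* We show that the support $Z$ of a $T$-piece $\pi$ is never disconnected in $G_0$. Its complement is the disjoint union of

$$V_{\rm in}=\{x\notin C:E_x\subseteq\pi\}\quad\text{and}\quad V_{\rm out}=\{x:E_x\cap\pi=\emptyset\}.$$

No edge of $G'$ joins these two sets.

- Suppose both are non-empty. Then $V\setminus Z$ is disconnected in $G'$. If $Z$ were disconnected in $G_0$, (7) would give $2\le|Z|\le a+1$, contradicting (8).

- Suppose $V_{\rm in}=\emptyset$. Any $x\notin T$ with $E_x\cap\pi\ne\emptyset$ would belong to $V_{\rm in}$, so there is no such $x$. Thus $\pi$ is a single edge $e$, and $Z=c(e)$ is connected in $G_0$.

- Suppose $V_{\rm out}=\emptyset$. Then $C\subseteq Z$. For each $x\in Z\setminus C$ there is an edge $e\in E_x\setminus\pi$. The set $c(e)$ misses $V_{\rm in}$, so it lies in $Z$. It contains $x$ and is connected in $G_0$. It also contains a vertex outside $O$, that is, a vertex in $C$ or $G_0$-adjacent to $C$. As $C$ is connected in $G_0$, so is $Z$.

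Now let $T$ be the union of disjoint sets $T_1,T_2$ with no edge of $G_0$ between them. Each factor in (9) depends only on $\mathbf X_{T_1}$ or only on $\mathbf X_{T_2}$, so these two vectors are independent.

*Step 5: the statement fails.* Take $T=K\cup\{u,v\}$. Since $C\subseteq T$, every class is a $T$-piece. The inner vertices of the path found in Step 2 lie outside $T$, so all its edges belong to one piece $\pi_0$. As $u,v\in C$, both lie in $\operatorname{supp}\pi_0$. By (9),

$$\log p_T=\text{constant}+\sum_\pi\operatorname{artanh}(2^{-|\pi|})\,\chi_\pi .$$

All coefficients in the sum are positive, so $\log p_T$ has a non-zero Fourier coefficient at $\chi_{\pi_0}$. If $(uv|K)$ held, $\log p_T$ would have the form $f(x_u,x_K)+f'(x_v,x_K)$. Such a function is orthogonal to every character that is non-trivial at both $u$ and $v$. This contradiction proves ii.

*Part iii.* Let $m=\lceil n/2\rceil$. Choose $1\le a'\le a$ and $1\le b'\le b$ with $a'+b'=m$. Partition $V$ into a copy $V_1$ of $\mathbb Z_m$ and a subset $V_2$, of size $n-m$, of a second copy. Make $V_1$ and $V_2$ cliques of both graphs. Join $x\in V_1$ to $y\in V_2$ in $G$ alone if $y-x\in\{0,\dots,a'-1\}$, and in $G_0$ alone otherwise.

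A set that is disconnected in $G_0$ consists of non-empty sets $T_1\subseteq V_1$ and $T_2\subseteq V_2$, with $T_2$ disjoint from $T_1+\{a',\dots,m-1\}$. This sumset is therefore a proper subset of $\mathbb Z_m$. Adding $\{0,1\}$ enlarges every non-empty proper subset of $\mathbb Z_m$, so the sumset has at least $|T_1|+b'-1$ elements. Hence $|T_1|+|T_2|\le a'+1$.

In the same way, sets that are disconnected in $G$ have at most $b'+1$ elements. Both bounds are smaller than $n$, so the graphs are connected and the pair is $(a,b)$-admissible.

By Lemma 3, a strictly positive distribution that is Markov for this pair has $\mathbf X_{V_1}\perp\!\!\!\perp\mathbf X_{V_2}$. Its graphs are therefore disconnected, and cannot be $G$ and $G_0$. ∎

**Proof of the Corollary.** By Theorem 1, a bi-faithful pair is either as in i or consists of two complements of matchings. In the complement of a matching, every separator has $n-2$ vertices. So (M2) can fail only for $n=3$, and it does so exactly when the matchings are distinct and non-empty. Likewise (M3) can fail only for $n=4$, and it does so exactly when they are distinct perfect matchings.

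Every remaining pair is $(1,1)$-admissible and is represented by the distribution constructed for Theorem 1. By Lemma 1 that distribution is bi-faithful. For $n\ge5$, apply Theorem 2 ii with $a=b=1$. ∎

Zero probabilities cannot always be avoided in Theorem 1. Let $G$ be the triangular prism and let $M$ consist of the three edges joining its two triangles. The prism is 3-connected, so (M1)–(M3) hold and a $g$-faithful distribution with this pair of graphs exists. By Lemma 3, none is strictly positive. We leave open which admissible pairs have strictly positive realizations when $a+b\ge n/2$.
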